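\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\ud}{{\rm d}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\mR}{{\mathbb R}}
\newcommand{\cV}{{\mathcal V}}
\newcommand{\cJ}{{\mathcal J}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\power}{\operatorname{power}}
\newcommand{\poly}{{\rm poly}}
\newcommand{\step}[1]{\medskip\noindent\emph{#1}}

\title{Maximal power from a periodic heat bath with memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In stochastic thermodynamics a heat engine is a Brownian particle, and its design is a problem of stochastic control. We ask how much power can be drawn from a bath of periodic temperature $T(t)$ when friction has memory. The bath is linear, has finitely many modes, dissipates at every frequency, and exerts no instantaneous friction. The controlling potential may have any shape, is subject to no prescribed limit on stiffness or speed, and may repeat after any number of temperature periods. We prove that the supremum of the power is the value of a deterministic control problem for two covariance matrices. It depends neither on the mass nor on the coupling strength, and interactions between particles do not raise it. If the friction spectrum is the reciprocal of a polynomial, the supremum per coordinate is $k_B\Var(\sqrt T)$ times the sum of the relaxation rates of the bath. For exponential memory of duration $\tau_m$ it is $k_B\Var(\sqrt T)/\tau_m$, and harmonic traps approach it. For nonconstant $T$ it therefore diverges in the white-noise limit, although the power available from a white-noise bath is finite.
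\end{abstract}

\section{Introduction}

A heat bath does not forget at once. A moving particle disturbs the surrounding medium, and the disturbance returns to it as delayed friction. The white-noise Langevin models behind much of stochastic thermodynamics \cite{sekimoto,seifert} set this delay to zero. That is harmless for a fixed protocol that is slow compared with the medium. It need not be harmless when one asks for the best of all protocols.

Fu, Movilla Miangolarra, Taghvaei, Chen and Georgiou \cite{source} posed the extraction of power from a single bath of periodic temperature as a control problem. They solved it to leading order for a harmonic trap and a weak sinusoidal fluctuation; see also \cite{bauer}. Overdamped engines with general potentials are treated in \cite{fu21,fu22}. For a harmonic trap at low friction $\gamma$, Movilla Miangolarra et al.\ \cite{movilla}, extending \cite{dechant}, found the maximal power
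\begin{equation}\label{eq:white}
\frac{\gamma k_B}{m}\Var(\sqrt T),\qquad \Var(\sqrt T):=\overline T-\Big(\overline{\sqrt T}\Big)^2,
\end{equation}
where $m$ is the mass and a bar denotes a time average. All these results assume white noise. The effect of memory has been examined for particular classical \cite{gomez} and quantum \cite{abiuso,ptaszynski,shim} engines, and whether it helps is debated \cite{cangemi}. Optimal transitions with memory have been computed for a moving trap \cite{luo}. We know of no earlier determination of the maximal power, over all potentials, for a bath with memory.

We determine it here for linear baths with finitely many modes, a positive friction spectrum and no instantaneous friction. The temperature profile and the coupling strength are arbitrary, and no limit is imposed on the actuation. The answer rests on an equivalence. An open-loop potential makes no measurements, yet it can draw as much power as a linear feedback controller that senses the force of the bath, provided that entropy does not build up in the controller. It can draw no more. The resulting matrix problem is solved in closed form when the friction spectrum is the reciprocal of a polynomial. The rate $\gamma/m$ in \eqref{eq:white} is then replaced by the sum of the relaxation rates of the bath.

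The proofs draw on several earlier ideas. Replacing a nonlinear strategy by a Gaussian one with the same second moments is the method of Cover and Pombra for feedback capacity \cite{cover}; we combine it with prediction backward in time. The entropy balance of a controller goes back to Landauer and Bennett \cite{bennett}, and is studied for Langevin systems in \cite{kim,sandberg,horowitz}. Matrix equations like ours occur in output-feedback synthesis \cite{gahinet} and in covariance steering \cite{chen}. Data are stored in the digits of a particle's coordinates in \cite{moore}, symplectic maps are built from shears in \cite{turaev}, and couplings are amplified by fast modulation in \cite{arenz}.

Section \ref{sec:model} sets out the model. Section \ref{sec:general} derives the matrix problem and proves that it gives the maximal power. Section \ref{sec:closed} contains explicit formulae, and Section \ref{sec:end} lists what remains open.

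\section{Stochastic thermodynamic model}\label{sec:model}

\subsection{The generalized Langevin equation}

The engine has positions $x\in\mR^d$ and momenta $p\in\mR^d$. These may describe one particle or many. Coordinate $i$ is coupled to its own bath variables $z^i\in\mR^n$ through
\begin{subequations}\label{eq:gle}
\begin{align}
\ud x^i&=\frac{p^i}{m}\,\ud t,\qquad \ud p^i=-\partial_{x^i}U(t,x)\,\ud t-b^\top z^i\,\ud t,\label{eq:particle}\\
\ud z^i&=-Az^i\,\ud t+b\,\ud x^i+D_0(t)^{1/2}\,\ud B^i,\label{eq:bath}
\end{align}
\end{subequations}
where the $B^i$ are independent standard Brownian motions and
\[
D_0(t)=2k_BT(t)R,\qquad R=\tfrac12(A+A^\top)\succeq0 .
\]
This is the usual Markovian form \cite{ceriotti} of a Langevin equation with friction $\int^tK(t-s)\,\ud x_s$ and memory kernel $K(t)=b^\top e^{-At}b$. The following assumptions hold throughout.
\begin{itemize}
\item[(A1)] The eigenvalues of $A$ have positive real parts, and the realization $\hat K(s)=b^\top(sI+A)^{-1}b$ is minimal. In particular, $(A,b)$ is controllable.
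\item[(A2)] The friction spectrum $\gamma(\omega):=\operatorname{Re}\hat K(i\omega)=|R^{1/2}(A+i\omega I)^{-1}b|^2$ is positive for all real $\omega$.
\item[(A3)] $T$ is piecewise continuous, bounded away from zero, and has period $\tau$.
\end{itemize}
The simplest example is exponential memory, $K(t)=(\gamma/\tau_m)e^{-t/\tau_m}$, with $n=1$ and $A=1/\tau_m$.

\subsection{Energy balance}

The energy is $U+|p|^2/2m+\frac12\sum_i|z^i|^2$, and work is supplied at the rate $\partial_tU$. By It\^o's formula, the rest of the mean energy change is the heat flux
\begin{equation}\label{eq:heat}
\dot{\mathcal Q}=\sum_{i=1}^d\tr R\big(k_BT(t)I-\E\,z^iz^{i\top}\big).
\end{equation}
Over a period of a periodic regime, the extracted work equals the absorbed heat. It is then immaterial whether the energy in $z$ is assigned to the engine or to the bath.

\subsection{Power under periodic operation}

We call $U$ \emph{admissible} if it has three properties.
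\begin{itemize}
\item[(i)] It is periodic in $t$, and its period is an integer multiple of $\tau$.
\item[(ii)] It is piecewise smooth in $t$ and smooth in $x$, with bounded Hessian and with $\partial_tU$ of at most quadratic growth. The bounds may depend on $U$.
\item[(iii)] It is stable: from every Gaussian initial law, the law of the state and its second moments approach one and the same periodic regime.
\end{itemize}
We write $\power(U)$ for the time average of \eqref{eq:heat} in that regime. The problem is to find its supremum over admissible $U$.

\section{Performance for general memory kernels}\label{sec:general}

\subsection{Analysis for maximal power}\label{sec:analysis}

Take $d=1$, and suppose for the moment that the particle is replaced by a linear device. It has a register $\mu\in\mR^N$ which records the force and sets the velocity,
\begin{equation}\label{eq:register}
\dot\mu=l(t)\,b^\top z,\qquad \dot x=c(t)^\top\mu .
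\end{equation}
Let $(z,\mu)$ start from a centered nondegenerate Gaussian law, and let the noise in \eqref{eq:bath} have some intensity $D(t)$. Write $\E[z|\mu]=\Gamma\mu$, and let $\Sigma$ and $P$ be the covariances of $z$ and of $z-\Gamma\mu$. Put $\sigma=\E[z\dot x]$ and $L=\Gamma l$. The drift of $z-\Gamma\mu$ is $-(A+Lb^\top)(z-\Gamma\mu)$ plus a linear function of $\mu$, and $\mu$ is uncorrelated with $z-\Gamma\mu$. Hence
\begin{subequations}\label{eq:path}
\begin{align}
\dot\Sigma&=-A\Sigma-\Sigma A^\top+b\sigma^\top+\sigma b^\top+D,\label{eq:Sigma}\\
\dot P&=-(A+Lb^\top)P-P(A+Lb^\top)^\top+D,\label{eq:P}
\end{align}
\end{subequations}
with $\Sigma\succeq P\succ0$. The differential entropy $H$ of the register obeys
\begin{equation}\label{eq:Hdot}
\frac{\ud}{\ud t}H(\mu)=\frac12\frac{\ud}{\ud t}\log\det\E\mu\mu^\top=b^\top L .
\end{equation}

A device in cyclic operation cannot accumulate entropy. This suggests the following definition. A \emph{cycle} is a periodic solution of \eqref{eq:path}, with period a multiple of $\tau$ and piecewise continuous $\sigma,L,D$, such that
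\begin{equation}\label{eq:constraints}
\Sigma\succ P\succ0,\qquad D\succ D_0,\qquad \overline{b^\top L}<0 .
\end{equation}
Strict matrix inequalities are always meant uniformly in $t$. The \emph{value} of a cycle is its mean heat flux, and we set
\begin{equation}\label{eq:V}
\cV:=\sup_{\text{cycles}}\ \overline{\tr R(k_BTI-\Sigma)} .
\end{equation}

\begin{thm}\label{thm:main}
Under (A1)--(A3), for every mass $m>0$ and every $d\ge1$,
\[
\sup_{U\ {\rm admissible}}\power(U)=d\,\cV .
\]
\end{thm}

\begin{remark}
The mass does not appear in \eqref{eq:V}. Neither does the size of $b$, since a rescaling of $b$ is absorbed by $\sigma$ and $L$. The factor $d$ says that interactions bring no gain.
\end{remark}

The two inequalities are proved in the next two subsections. We will use the matrix $\Delta_0\succ0$ defined by $A\Delta_0+\Delta_0A^\top=2bb^\top$. The substitution
\begin{equation}\label{eq:lift}
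(\Sigma,\sigma)\mapsto(\Sigma+\epsilon\Delta_0,\ \sigma+\epsilon b)
\end{equation}
preserves \eqref{eq:path}, and turns $\Sigma\succeq P$ into $\Sigma\succ P$ at a cost $O(\epsilon)$.

\subsection{No potential outperforms linear feedback}\label{sec:upper}

Fix an admissible $U$ and put $P_0=2k_B(\sup T)I$. Start \eqref{eq:gle} with $(x,p)$ standard Gaussian and $z^i\sim\mathcal N(0,P_0)$, all independent. Let $t_f$ be a large multiple of the period of $U$. In this subsection $C$ denotes constants independent of $t_f$. By stability, the second moments are at most $C$, and the heat absorbed on $[0,t_f]$ is $t_f\power(U)+o(t_f)$.

\step{Step 1: separating motion from sensing.}
Divide $[0,t_f]$ into $N$ equal steps. On the first half of each step, double $\dot x$ in \eqref{eq:particle} and set $\dot p=0$. On the second half, double $\dot p$ and set $\dot x=0$. Keep \eqref{eq:bath}. As $N\to\infty$ the switching factors tend weakly to one. The drift is Lipschitz, so Gronwall's inequality gives convergence to the original process in mean square, uniformly on $[0,t_f]$. Fix $N$ so large that the total heat and the final second moments change by at most one.

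Let $\chi_k$ be the state $(x,p)$ after step $k$. Let $u^i_k$ be the velocity $\dot x^i$ on the first half of step $k$, and let $f^i_k$ be the integral of $b^\top z^i$ over the second half. Since the bath is linear,
\[
f^i=Gu^i+\xi^i\in\mR^N,
\]
where $G$ is lower triangular and $\xi^i$ is the value that $f^i$ would take for a motionless particle. The $\xi^i$ are centered Gaussian vectors, independent of each other and of $\chi_0$. They are nondegenerate, because each $\xi_k^i$ contains fresh noise of positive variance. Indeed, the analytic function $b^\top e^{-At}R^{1/2}$ has squared $L^2(0,\infty)$ norm $|b|^2/2$, so it vanishes on no interval.

\step{Step 2: prediction backward in time.}
The velocity $u_k$ is a function of $\chi_0$ and $\xi_1,\dots,\xi_{k-1}$. Thus $(\chi_0,\xi)\mapsto(\chi_0,f)$ is triangular with unit diagonal, and preserves volume. For fixed $f_k$, the map $\chi_{k-1}\mapsto\chi_k$ is a composition of two shears. Thus $(\chi_0,f)\mapsto(\chi_N,f)$ preserves volume too. Inverting the shears shows that $u_{k+1},\dots,u_N$ are functions of $\chi_N$ and $f_{k+1},\dots,f_N$.

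Let $\varepsilon^i_k$ be the residual of the linear least-squares regression, without intercept, of $f^i_k$ on $\{f^i_j,u^i_j:j>k\}$. By the last observation, $(\chi_N,f)\mapsto(\chi_N,\varepsilon)$ is again triangular with unit diagonal. Hence $H(\chi_0)+\sum_iH(\xi^i)=H(\chi_N,\varepsilon)$. We bound the right side by the entropy of independent Gaussians with the same mean squares. This gives
\begin{equation}\label{eq:budget}
\sum_{i=1}^d s_i\le C,\qquad s_i:=H(\xi^i)-\frac12\sum_{k=1}^N\log\big(2\pi e\,\E(\varepsilon^i_k)^2\big).
\end{equation}
Only second moments enter this inequality.

\step{Step 3: a Gaussian device with the same second moments.}
Fix $i$ and drop it from the notation. Let $z^0$ be the bath trajectory for a motionless particle, so that $z-z^0$ is linear in $u$. Write $u=Q\xi+\nu$ with $\E\nu\xi^\top=0$. The velocity $u_k$ is independent of the innovations of $\xi_k,\dots,\xi_N$, so $Q$ is strictly lower triangular. Moreover, $z^0_t-\E[z^0_t|\xi]$ is centered and independent of $(u,\xi)$. Therefore $\E\nu z_t^{0\top}=0$ for all $t$.

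Now replace $\nu$ by a centered Gaussian vector with covariance $\E\nu\nu^\top+\delta I$, independent of the initial bath state and of the noise. Define $u,f,z$ by the same linear relations as before. For $\delta=0$ their second moments are unchanged. For $\delta>0$ the second-moment matrices increase, by $O(\delta)$. The regression errors then do not decrease, so \eqref{eq:budget} remains true. We take $\delta>0$ small, which makes $(u,f)$ a nondegenerate Gaussian vector.

We compute its entropy in two ways. Forward in time, the matrix $F=(I+QG)^{-1}Q$ is strictly lower triangular, and $u-Ff=(I+QG)^{-1}\nu$. Since $\det(I+QG)=1$,
\[
H(u,f)=H(u-Ff)+H(\xi).
\]
Backward in time, apply the chain rule in the order $f_N,u_N,f_{N-1},u_{N-1},\dots$. The residuals of the $f_k$ are the $\varepsilon_k$. The residuals of the $u_k$ form a vector $W(u-F'f)$, where $W$ is upper triangular with unit diagonal and $F'$ is upper triangular. Comparing the two computations,
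\begin{equation}\label{eq:twoways}
H(u-F'f)-H(u-Ff)=s_i .
\end{equation}

Define a register in $\mR^N$ by $\mu_0=u-Ff$, which is independent of the initial bath state and of the noise. Let it rest on the first half of step $k$, and on the second half let
\[
\dot\mu=(F-F')e_k\,b^\top z ,
\]
where $e_k$ is the $k$th unit vector. Since $F'_{kj}=0$ for $j<k$, the $k$th entry of $\mu$ at the start of step $k$ is $(u-Ff)_k+\sum_{j<k}F_{kj}f_j=u_k$. So the velocity is read off the register, and we have a device of the form \eqref{eq:register}. Its final state is $\mu_{t_f}=u-F'f$.

Keep this device and raise the noise to $D=D_0+\delta'I$, with $\delta'>0$ small. By \eqref{eq:Hdot}, \eqref{eq:twoways} and continuity in $\delta'$, we obtain for each $i$ a solution of \eqref{eq:path} with $\Sigma\succeq P\succ0$, $D\succ D_0$ and
\[
\Sigma(0)=P(0)=P_0,\qquad \Sigma(t_f)\preceq CI,\qquad \int_0^{t_f}b^\top L\,\ud t\le s_i+1 .
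\]
The integrals $\int_0^{t_f}\tr R(k_BTI-\Sigma)\,\ud t$ of these $d$ solutions add up to $t_f\power(U)+o(t_f)$.

\step{Step 4: closing the cycle.}
Suppose that $CI\succeq\Sigma\succeq P\succ0$ at a time $t_1$. We claim that one can return to $\Sigma=P=P_0$ at a multiple $t_2$ of $\tau$, with $L=0$, $D\succ D_0$ and $\Sigma\succeq P\succ0$, in bounded time and with $\Sigma$ bounded.

If $L=0$ and $D=D_0$, then $P_0/2$ is a supersolution of \eqref{eq:P}. So $P$ reaches some $P_2\prec P_0$ at such a time $t_2$. Adding
\[
(t_2-t_1)^{-1}e^{A(t_2-t)}(P_0-P_2)e^{A^\top(t_2-t)}\succ0
\]
to $D$ makes $P(t_2)=P_0$. The difference $\Delta=\Sigma-P$ is not affected by $D$. By controllability, there is a solution of $\dot\Phi=-A\Phi+b\,c(t)^\top$ with $\Phi(t_1)=I$ and $\Phi(t_2)=0$. The choice $\sigma=\Phi\Delta(t_1)c$ gives $\Delta=\Phi\Delta(t_1)\Phi^\top$, which proves the claim.

Each of the $d$ solutions thus extends to a loop based at $\Sigma=P=P_0$. There is also a fixed loop with $\int b^\top L<0$. To build it, take $D=D_0+I$, use $\sigma=b$ and $L=0$ until $\Delta\succ0$, use $L=-b$ for a short time, and return.

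Concatenate the $d$ loops with enough copies of the fixed loop to make $\int b^\top L$ negative. By \eqref{eq:budget}, a bounded number of copies suffices. After the substitution \eqref{eq:lift} we have a cycle of period $d\,t_f+O(1)$ and value $\power(U)/d+o(1)$. Letting $t_f\to\infty$ gives $\power(U)\le d\,\cV$.\hfill$\square$

\subsection{Realizing linear feedback by a potential}\label{sec:lower}

It suffices to take $d=1$, since a sum of identical one-dimensional potentials multiplies the power by $d$. Put $y=z-bx$ and $Z=(x,p,y)$. Then \eqref{eq:bath} reads
\begin{equation}\label{eq:y}
\ud y=-A(y+bx)\,\ud t+D_0^{1/2}\ud B .
\end{equation}
The velocity does not appear here. This is how we use the absence of instantaneous friction.

\emph{Frozen motion} means \eqref{eq:y} together with $\dot x=0$ and $\dot p=-b^\top z$. An \emph{ideal protocol} on $[0,t_f]$ is frozen motion, interrupted by finitely many instantaneous area-preserving bijections of the $(x,p)$ plane that leave $y$ unchanged. The bijections need only be measurable, and are understood up to null sets. A \emph{shear} is a map $(x,p)\mapsto(x,p+g(x))$ or $(x,p)\mapsto(x+g(p),p)$. Processes that we compare share the initial state and the noise, and $\|\cdot\|_q$ is the $L^q$ norm of a random variable.

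\begin{lemma}\label{lem:pulse}
Let the maps of an ideal protocol be shears with smooth Lipschitz $g$. For every $\epsilon>0$ there is a potential on $[0,t_f]$, piecewise constant in $t$ and smooth with bounded Hessian in $x$, whose trajectory $Z^U$ satisfies
\[
\|Z^U_{t_f}-Z_{t_f}\|_4+\Big(\E\int_0^{t_f}|z^U_t-z_t|^4\,\ud t\Big)^{1/4}\le\epsilon(1+|Z_0|)
\]
for every initial point $Z_0$. If all the $g$ are linear, the potential has the form $\frac12q(t)x^2$.
\end{lemma}

\begin{proof}
We make three successive approximations. In each of them, the protocol being approximated consists of finitely many pieces that are Lipschitz in the initial state. It is therefore enough to treat one piece at a time.

First, frozen motion is the limit, as $\delta\to0$, of free motion ($U=0$) interrupted at intervals $\delta$ by the shear $x\mapsto x-\delta p/m$. This is the Trotter formula for a linear system.

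Second, consider a shear $x\mapsto x+g(p)$. Apply the potential $\frac12m\Omega^2x^2$ for a time $2\pi/\Omega$, and write
\[
x=\tilde x\cos\Omega t+\frac{\tilde p}{m\Omega}\sin\Omega t,\qquad p=\tilde p\cos\Omega t-m\Omega\tilde x\sin\Omega t .
\]
Then $\dot{\tilde x}=b^\top z\sin(\Omega t)/(m\Omega)$ and $\dot{\tilde p}=-b^\top z\cos\Omega t$. The linear equation for $(\tilde x,\tilde p,y)$ has coefficients that stay bounded as $\Omega\to\infty$, so its flow tends to the identity. At $\Omega t=\pi/2$ insert the shear $p\mapsto p-m\Omega\,g(m\Omega x)$. It acts exactly as $\tilde x\mapsto\tilde x+g(\tilde p)$, as required.

Third, a shear $p\mapsto p+g(x)$ is the limit of the force $g(x)/\delta$ applied for a time $\delta$.

In the last two limits, the vanishing time needed is taken from an adjacent interval. During that time $x$ and $y$, and hence $z$, are bounded in $L^4$ by a constant times $1+|Z_0|$. Its contribution to the integral therefore vanishes.
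\end{proof}

\begin{lemma}\label{lem:measure}
Consider ideal protocols with the same interruption times, whose maps $\Psi^j_k$ converge locally in measure to the maps $\Psi_k$ of an ideal protocol. If $Z_0$ has a bounded density, then $Z^j_t\to Z_t$ in probability for every $t$.
\end{lemma}

\begin{proof}
The maps preserve volume, and frozen motion of duration $t$ multiplies the supremum of a density by at most $e^{t\tr A}$. So all densities are bounded uniformly in $j$. Frozen motion preserves convergence in probability. If $Z^j\to Z$ just before the $k$th map, the density bound gives $\Psi^j_k(Z^j)-\Psi_k(Z^j)\to0$ in probability. Together with Lusin's theorem it also gives $\Psi_k(Z^j)\to\Psi_k(Z)$. The result follows by induction on $k$.
\end{proof}

Now fix a cycle and a small $q_0>0$. Our engine will work for a time $t_f$, a large multiple of the period of the cycle, and then rest in the trap $\frac12q_0x^2$.

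The dynamics in this trap is exponentially stable. Without noise the energy decreases at the rate $z^\top Rz$. An undamped mode of frequency $\omega$ would thus have $Rz=0$ and $z=(A+i\omega I)^{-1}bp/m$. By (A2) this forces $p=0$, hence $z=0$ and $x=0$. Let $\rho_*$ be the periodic law of $Z$ in the trap at time zero. It is Gaussian, and it is nondegenerate because its covariance dominates that of the Gibbs law at temperature $\inf T$.

The quantity to be kept small is
\[
\cJ=\int_0^{t_f}z^\top Rz\,\ud t+\Big(\frac{q_0x^2}2+\frac{p^2}{2m}+\frac{|z|^2}2\Big)\Big|_{t=t_f}.
\]
Below, $C$ denotes constants and $\poly$ denotes polynomials in $t_f$. They may depend on the model, the cycle and $q_0$, but not on $t_f$ or on any later approximation. The constant $C_1$ is also independent of $q_0$.

\step{Step 1: a controller that expands volume.}
Put $\Delta=\Sigma-P$ and
\[
c=\Delta^{-1}\sigma,\qquad A_c=-A+bc^\top-Lb^\top+PbL^\top\Delta^{-1}.
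\]
Consider a virtual engine with state $Y=(X,\eta,w,\zeta)\in\mR\times\mR^n\times\mR\times\mR$, governed by
\begin{equation}\label{eq:virtual}
\dot X=c^\top\eta,\qquad \dot\eta=A_c\eta+Lb^\top z,\qquad \dot w=-(\tr A_c)\,w,\qquad \dot\zeta=-b^\top z .
\end{equation}
The position $X$ drives the bath. The variable $w$ compensates changes of volume, and $\zeta$ will be carried by the momentum. Substitution in \eqref{eq:path} shows that
\begin{equation}\label{eq:Pi}
\dot\Pi=\mathcal A\Pi+\Pi\mathcal A^\top+\begin{bmatrix}D&0\\0&0\end{bmatrix},\qquad
\Pi=\begin{bmatrix}\Sigma&\Delta\\ \Delta&\Delta\end{bmatrix}\succ0,\qquad
\mathcal A=\begin{bmatrix}-A&bc^\top\\ Lb^\top&A_c\end{bmatrix}.
\end{equation}
The lower right block gives $\frac12\frac{\ud}{\ud t}\log\det\Delta=\tr A_c+b^\top L$. Hence $\overline{\tr A_c}>0$, and $w$ decays exponentially.

Let $\Phi(t,s)$ be the transition matrix of $\mathcal A$. By \eqref{eq:Pi} it is bounded for $t\ge s$. Since $D_0\prec D$, the response of $(z,\eta)$ to the true noise has covariance at most $\Pi$. Let $\iota$ be the inclusion $z\mapsto(z,0)$. Since $D\succ0$, equation \eqref{eq:Pi} also gives $\int_{-\infty}^0\|\Phi(0,s)\iota\|^2\,\ud s<\infty$. By periodicity, the range of $\Phi(0,s)\iota$ lies in the stable subspace of the monodromy matrix for almost every $s$, and so for every $s$ by continuity. Thus $\Phi(t,s)\iota$ decays exponentially in $t-s$.

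Let $Z_0\sim\rho_*$. Take $\zeta_0=p_0$, and let $X_0,\eta_0,w_0$ be any functions of $Z_0$ with $|X_0-x_0|\le1$ and $(\eta_0,w_0)\in Q_0:=[-\frac12,\frac12)^{n+1}$. Before and after running \eqref{eq:virtual}, apply the volume-preserving maps
\[
(\eta,w)\mapsto(\eta/t_f,\ t_f^nw)\qquad\text{and}\qquad(\eta,\zeta,w)\mapsto(\eta/t_f^3,\ \zeta/t_f^3,\ t_f^{3n+3}w),
\]
respectively. In $(z,\eta)$, the response to $\eta_0$ is $O(1/t_f)$, while the responses to $z_0$ and to each noise increment decay exponentially. Consequently $(z,\eta)$ has bounded moments of every order, and
\begin{equation}\label{eq:virtualcost}
\E\int_0^{t_f}z^\top Rz\,\ud t\le t_f\,\overline{\tr R\Sigma}+C,\qquad \E X_{t_f}^2\le C_1t_f+C .
\end{equation}
Integrating \eqref{eq:virtual}, we see that $\sup_t(|X|+|\eta|+|\zeta|)$ is $O(t_f)$ in every $L^q$. It is therefore at most $t_f^2$, except on an event whose probability decays faster than every power of $1/t_f$. We call such events negligible. Put $\Lambda=t_f^{n+2}$. Outside a negligible event, all coordinates of $Y$ stay $O(\Lambda/t_f)$, and the final values of $\eta,w,\zeta$ are $O(1/t_f)$.

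\step{Step 2: storing the controller in the particle.}
We first sample \eqref{eq:virtual} with a step $h$, evaluating its coefficients at the start of each step. One step consists of the following operations.
\begin{enumerate}
\item Apply $\eta\mapsto\eta+L\zeta$.
\item Wait for a time $h$, with $X,\eta,w$ held fixed and $\dot\zeta=-b^\top z$.
\item Apply $\eta\mapsto\eta-L\zeta$, and then $(X,\eta,w)\mapsto(X+hc^\top\eta,\ e^{hA_c}\eta,\ e^{-h\tr A_c}w)$.
\end{enumerate}
This is an Euler scheme for a linear system. As $h\to0$ it converges to \eqref{eq:virtual} in probability, uniformly in time and over the initial values allowed above. The waiting periods are preceded and followed by linear maps $S_k$ of determinant one, in which we include the two rescalings.

Next we encode $Y$ in the plane. List the integer translates $Q_0,Q_1,\dots$ of the cube $Q_0$ by increasing distance from the origin. Divide the line into intervals $I_i$ of length $\ell\le1$. Any two measurable subsets of Euclidean spaces with the same finite positive Lebesgue measure are isomorphic as measure spaces. Choose isomorphisms $e_{ij}:I_i\times Q_j\to I_i$, and set
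\[
\mathcal E(X,\eta,w,\zeta)=\big(e_{ij}(X,\eta,w),\ \zeta+2\Lambda j\big)\qquad\text{for }X\in I_i,\ (\eta,w)\in Q_j,\ |\zeta|<\Lambda .
\]
This is a measure-preserving injection into the $(x,p)$ plane, and $|x-X|\le\ell$. It sends the box $\mathcal B=(-\Lambda,\Lambda)^{n+3}$ into a centered square $\mathcal S$ of side $\poly$. By the same isomorphism theorem, the map $\mathcal ES_k\mathcal E^{-1}$ on $\mathcal E(\mathcal B\cap S_k^{-1}\mathcal B)$ extends to an area-preserving bijection $\Psi_k$ of $\mathcal S$. Extend it by the identity outside $\mathcal S$. The maps $\Psi_k$ define an ideal protocol.

Under any ideal protocol whose maps preserve $\mathcal S$ and fix the points outside it, $|x|$ never exceeds the larger of $|x_0|$ and the side of $\mathcal S$. Equation \eqref{eq:y} then bounds $y$, and $\dot p=-b^\top z$ bounds $p$. Hence, for every initial point,
\begin{equation}\label{eq:apriori}
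\sup_{t\le t_f}\|Z_t\|_4\le\poly\cdot(1+|Z_0|),
\end{equation}
however many maps there are.

Start the protocol from $\rho_*$. If $|p_0|<\Lambda$, the initial point decodes to an initial value allowed in Step 1. Frozen motion changes only $\zeta$ among the decoded variables. So, while the decoded state stays in $\mathcal B$, it follows the sampled scheme, except that the bath is driven by $x$ in place of $X$. By \eqref{eq:y}, this is a perturbation of size $O(\ell)$ of a linear system on a fixed time interval.

Choose $h$, and then $\ell$, sufficiently small. Outside a negligible event, the decoded state then stays in $\mathcal B$, and $x$ and $z$ are uniformly as close as we wish to their counterparts in Step 1. It also ends with $(\eta,w)\in Q_0$, so that $p=\zeta$ and $|p|\le1$ at time $t_f$. By \eqref{eq:apriori} and the Cauchy--Schwarz inequality, the negligible event contributes $o(1)$ to $\E\cJ$. Thus \eqref{eq:virtualcost} gives
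\begin{equation}\label{eq:cost}
\E_{\rho_*}\cJ\le t_f\big(\overline{\tr R\Sigma}+C_1q_0\big)+C .
\end{equation}

\step{Step 3: from measurable maps to potentials.}
By the weak approximation theorem of Halmos \cite{halmos}, an area-preserving bijection of a square is a limit in measure of maps that permute, by translations, the cells of ever finer dyadic grids. The permutations may be taken even, at the cost of exchanging two cells. By Lemma \ref{lem:measure} and \eqref{eq:apriori}, we may replace each $\Psi_k$ by such a permutation and keep \eqref{eq:apriori} and \eqref{eq:cost}. From now on $Z$ and $\cJ$ refer to this protocol.

Extend the grid to the plane. Shifting one row, or one column, by a whole number of cells is a shear with a bounded step function $g$. A row and a column share exactly one cell, so the commutator of two such shifts is a cyclic permutation of three cells: the shared one, another in its row, and another in its column. Those lying in $\mathcal S$ generate all even permutations of its cells. Each $\Psi_k$ is therefore a finite product of shears.

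Approximate each $g$ almost everywhere by smooth, compactly supported $g_j$ with $|g_j|\le\sup|g|$. Apply Lemma \ref{lem:pulse} with $\epsilon=1/j$ to obtain a potential $U_j$. By Lemmas \ref{lem:pulse} and \ref{lem:measure}, its final state and its cost converge in probability under $\rho_*$ to $Z_{t_f}$ and $\cJ$. The smoothed shears move points by bounded amounts, so the argument for \eqref{eq:apriori} gives
\begin{equation}\label{eq:apriori2}
\|Z^{U_j}_{t_f}\|_4+\Big(\E\int_0^{t_f}|z^{U_j}_t|^4\,\ud t\Big)^{1/4}\le C'+\poly\cdot|Z_0| .
\end{equation}
Here $C'$ may depend on $t_f$ and on the shears, but not on $j$.

\step{Step 4: the periodic regime.}
Follow $U_j$ by the trap $\frac12q_0x^2$ for the time $t_r=\tau\lceil\sqrt{t_f}\,\rceil$, and repeat periodically. The rest acts as $Z\mapsto\Phi_rZ+G_r$, where $\|\Phi_r\|\le Ce^{-\alpha t_r}$ for some $\alpha>0$. The independent centered Gaussian vector $G_r$ has a covariance within $Ce^{-\alpha t_r}$ of that of $\rho_*$.

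Take $t_f$ large. By \eqref{eq:apriori2}, the state $Z'$ after one full period satisfies $\E|Z'|^4\le\frac12|Z_0|^4+C''$, with $C''$ independent of $j$. Because of $G_r$, the laws of $Z'$ for $Z_0$ in any fixed ball dominate a common nonzero measure. These are the hypotheses of Harris' theorem \cite{hairer}. It yields a unique invariant law $\rho_j$, and geometric convergence to it in total variation weighted by $1+|Z|^4$. So the periodic potential is admissible.

The densities and fourth moments of the $\rho_j$ are bounded uniformly in $j$. On each ball they are thus dominated by a fixed multiple of $\rho_*$, and the convergence in Step 3 carries over to $Z_0\sim\rho_j$. By \eqref{eq:apriori} and \eqref{eq:apriori2}, we may fix $j$ so large that, under $\rho_j$, the two final states differ by at most one in $L^3$ and the two costs differ by at most one in mean.

Let $a=\|Z_0\|_3$ under $\rho_j$. We can now use \eqref{eq:apriori}, which does not involve $C'$, to get $\|Z^{U_j}_{t_f}\|_3\le\poly\cdot(1+a)$. Invariance gives $a\le e^{-\alpha t_r}\poly\cdot(1+a)+C$, and so $a\le C$. It follows that $\|\rho_j-\rho_*\|_{\rm TV}\le e^{-\alpha t_r}\poly$. Since $\E[\cJ|Z_0]\le\poly\cdot(1+|Z_0|^2)$, H\"older's inequality gives
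\[
|\E_{\rho_j}\cJ-\E_{\rho_*}\cJ|\le e^{-\alpha t_r/3}\,\poly .
\]
Hence \eqref{eq:cost} holds for the cost of $U_j$ in its periodic regime.

No work is done during the rest, so the heat lost then is at most the mean energy at its start. That energy is the second term of the cost. The heat absorbed in one period is therefore at least
\[
t_f\Big(\overline{\tr R(k_BTI-\Sigma)}-C_1q_0\Big)-C .
\]
Divide by $t_f+t_r$, let $t_f\to\infty$, and then let $q_0\to0$. The supremum of the power is at least the value of the cycle. This completes the proof of Theorem \ref{thm:main}.\hfill$\square$

\section{Performance in closed form}\label{sec:closed}

\subsection{Bounds, and baths for which they coincide}

Differentiating $\log\det P$ in \eqref{eq:P} shows that a periodic solution satisfies
\begin{equation}\label{eq:secondlaw}
\overline{b^\top L}=\tfrac12\,\overline{\tr DP^{-1}}-\tr R .
\end{equation}
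Let $r$ be the smallest integer with $RA^rb\neq0$. By controllability, $r\le n-1$. Let $v$ be the unit vector obtained by orthogonalizing $A^rb$ against $b,\dots,A^{r-1}b$, and put
\[
\kappa=v^\top Rv>0 .
\]
This is the damping rate of the first noisy variable in Mori's chain \cite{mori}. If $K'(0^+)\ne0$, then $r=0$ and $\kappa=-K'(0^+)/K(0)$.

\begin{thm}\label{thm:bounds}
Under (A1)--(A3),
\[
\kappa\,k_B\Var(\sqrt T)\le\cV\le(\tr A)\,k_B\Var(\sqrt T).
\]
If $1/\gamma(\omega)$ is a polynomial, then $\kappa=\tr A$, and so
\[
\sup_{U\ {\rm admissible}}\power(U)=d\,(\tr A)\,k_B\Var(\sqrt T).
\]
\end{thm}

\begin{proof}
For a cycle, \eqref{eq:constraints} and \eqref{eq:secondlaw} give $\overline{k_BT\tr RP^{-1}}<\tr R$. Put $\lambda=k_B(\overline{\sqrt T})^2$. Pair the inequality $P+\lambda k_BTP^{-1}\succeq2\sqrt{\lambda k_BT}\,I$ with $R$ and average. This gives $\overline{\tr R\Sigma}\ge\overline{\tr RP}\ge\lambda\tr R$. Since $\tr R=\tr A$, the upper bound follows. (The scalar version of this step is in \cite{movilla}.)

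For the lower bound we construct smooth cycles by induction on $r$. Rescale and rotate so that $b=e_1$, and partition matrices into blocks of sizes $1$ and $n-1$. In terms of $J=P^{-1}$, equation \eqref{eq:P} reads
\begin{equation}\label{eq:J}
\dot J=A^\top J+JA-JDJ+b(JL)^\top+(JL)b^\top .
\end{equation}
Since $\sigma$ and $L$ are free, only the $(2,2)$ blocks of \eqref{eq:Sigma} and \eqref{eq:J} need to be checked.

The eigenvalues of $A_{22}$ have positive real parts. Otherwise, as $R_{22}\succeq0$, we would have $A_{22}w=-i\omega w$ for some $w\ne0$ and real $\omega$. The vector $(0,w)$ would be annihilated by $R$, and mapped by $A+i\omega I$ to a nonzero multiple of $b$. This contradicts (A2).

Let $r=0$, so that $\kappa=R_{11}$. Choose a smooth periodic $\theta\ge k_BT$, close to $k_BT$ in $L^1$, and set
\[
D=2\theta R+\epsilon I,\qquad P=\diag\big(a\sqrt{D_{11}},\,P_{22}\big),\qquad \Sigma=P+\epsilon\Delta_0 .
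\]
Here $a>0$ is a constant, and $P_{22}\succ0$ is the periodic solution of $\dot P_{22}=-A_{22}P_{22}-P_{22}A_{22}^\top+D_{22}$. Both $(2,2)$ blocks hold. Averaging the derivatives of $\log\det P_{22}$ and $\tr P_{22}$ gives
\[
\tfrac12\overline{\tr D_{22}P_{22}^{-1}}=\tr R_{22},\qquad \overline{\tr R_{22}P_{22}}=\tfrac12\overline{\tr D_{22}} .
\]
By \eqref{eq:secondlaw}, we have a cycle whenever $a>\overline{\sqrt{D_{11}}}/(2\kappa)$. Let $a$ decrease to this threshold, and let $\epsilon\to0$ and $\theta\to k_BT$. The value tends to $\kappa k_B\Var(\sqrt T)$.

Let $r\ge1$, so that $Rb=0$, $A_{11}=0$ and $A_{12}=-A_{21}^\top$. Consider the smaller bath $(A',b')=(A_{22},A_{21})$. A Schur complement gives $b'^\top(sI+A')^{-1}b'=1/\hat K(s)-s$, so this bath satisfies (A1) and (A2). The span of $b,\dots,A^jb$ is the orthogonal sum of $\mR b$ and the span of $b',\dots,A'^{j-1}b'$. Hence the smaller bath has index $r-1$ and the same $\kappa$. Given a smooth cycle for it, marked by primes, set
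\[
\Sigma=\begin{bmatrix}M&-\sigma'^\top\\-\sigma'&\Sigma'\end{bmatrix},\qquad
J=\begin{bmatrix}M&-(J'L')^\top\\-J'L'&J'\end{bmatrix},\qquad
D=\begin{bmatrix}2\epsilon&\epsilon L'^\top\\ \epsilon L'&D'\end{bmatrix}.
\]
Then $(JDJ)_{22}=J'D'J'$, and the two $(2,2)$ blocks are exactly the equations of the smaller bath. The condition $\Sigma\succ J^{-1}\succ0$ is equivalent to $\left[\begin{smallmatrix}\Sigma&I\\I&J\end{smallmatrix}\right]\succ0$. This holds for a large constant $M$, because deleting the two rows and columns that contain $M$ leaves the corresponding matrix of the smaller cycle. With $M$ fixed and $\epsilon$ small, we have $D\succ D_0$, and the right side of \eqref{eq:secondlaw} changes by $O(\epsilon)$ and stays negative. We obtain a smooth cycle with the same value, which completes the induction.

Finally, $\gamma(\omega)\sim|R^{1/2}A^rb|^2\omega^{-2r-2}$ as $\omega\to\infty$. By (A1), the rational function $\gamma$ has $2n$ poles. If it has no zeros, then $r=n-1$. In that case $R$ vanishes on $v^\perp$, and $\kappa=\tr R=\tr A$.
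\end{proof}

\begin{remark}
Replace $(A,b)$ by $(A/\tau_m,\,b/\sqrt{\tau_m})$. As $\tau_m\to0$, the bath tends to a white-noise bath with friction coefficient $\gamma(0)$. In that bath the heat flux per coordinate is at most $\gamma(0)k_BT/m$, whatever the potential \cite{source}. By Theorem \ref{thm:bounds}, however, $\cV$ grows like $1/\tau_m$ whenever $\Var(\sqrt T)>0$. Optimization and the white-noise limit do not commute, for any kernel in our class.
\end{remark}

\subsection{Harmonic traps in a bath with exponential memory}

The potentials of Section \ref{sec:lower} are highly irregular. For exponential memory, it is enough to modulate the stiffness of a harmonic trap.

\begin{thm}\label{thm:harmonic}
Let $d=n=1$ and $K(t)=(\gamma/\tau_m)e^{-t/\tau_m}$, and assume (A3). For all $m,\gamma>0$, the supremum of the power is
\[
\frac{k_B}{\tau_m}\Var(\sqrt T).
\]
It is unchanged if only admissible potentials $\frac12q(t)x^2$ are allowed, with $q$ of either sign.
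\end{thm}

\begin{proof}
The formula is a case of Theorem \ref{thm:bounds}, with $\kappa=1/\tau_m$. Consider an engine with a variable inverse mass, $\dot x=k(t)p/b^2$ and $\dot p=-bz$. With $s=-p/b$,
\begin{equation}\label{eq:dual}
\ud s=z\,\ud t,\qquad \ud z=-k(t)s\,\ud t-\kappa z\,\ud t+\sqrt{2\kappa k_BT}\,\ud B .
\end{equation}
This is the underdamped model of \cite{source}, with the bath variable in the role of the velocity and $\kappa$ in the role of $\gamma/m$.

Take a smooth periodic $\theta\ge k_BT$, close to $k_BT$ in $L^1$. Guided by \cite{movilla}, set
\[
\vartheta=\overline{\sqrt\theta}\,\sqrt\theta,\qquad u=\kappa\Big(\frac\theta\vartheta-1\Big)-\frac{\dot\vartheta}{2\vartheta},\qquad
a=\delta\,e^{2\int_0^tu},\qquad k=\frac\vartheta a-\dot u-u^2-\kappa u ,
\]
with $\delta>0$. These functions are periodic because $\overline u=0$. The positive definite matrix $\left[\begin{smallmatrix}a&au\\au&\vartheta+au^2\end{smallmatrix}\right]$ solves the Lyapunov equation of \eqref{eq:dual} with $\theta$ in place of $k_BT$. As the noise reaches both variables, \eqref{eq:dual} is exponentially stable. Its mean heat flux is at least $\kappa(k_B\overline T-\overline\vartheta)-O(\delta)$, which is arbitrarily close to $\kappa k_B\Var(\sqrt T)$.

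On $[0,t_f]$ the variance of $x$ is $O(t_f)$. So this engine satisfies \eqref{eq:apriori} and \eqref{eq:cost}, with $\Sigma=\vartheta+au^2$. It is the limit, as $h\to0$, of frozen motion interrupted at intervals $h$ by the linear shears $x\mapsto x+hk(t)p/b^2$. By Lemma \ref{lem:pulse}, harmonic traps approximate it within $\epsilon(1+|Z_0|)$. Step 4 of Section \ref{sec:lower} now applies, and it uses only a harmonic trap.
\end{proof}

\subsection{Sums of exponentials under a sinusoidal temperature}

Suppose that $A$ is symmetric, so that $K(t)=\sum_jc_je^{-\kappa_jt}$ with $c_j,\kappa_j>0$. The two rates in Theorem \ref{thm:bounds} are then $\kappa=\sum_jc_j\kappa_j/\sum_jc_j$ and $\tr A=\sum_j\kappa_j$. For weak and slow fluctuations, the smaller one is correct.

\begin{thm}\label{thm:prony}
Let $A$ be symmetric and satisfy (A1), and let $T(t)=T_0+\epsilon T_1\cos\omega t$ with $T_0,T_1,\omega>0$. For small $\epsilon$,
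\[
\cV=\epsilon^2\,\frac{k_BT_1^2}{8T_0}\,\frac{\sum_jc_j\kappa_j}{\sum_jc_j}+O(\epsilon^4+\epsilon^2\omega),
\]
where the implied constant does not depend on $\epsilon$ or $\omega$.
\end{thm}

\begin{proof}
Here $R=A\succ0$, so (A2) holds. Since $\Var(\sqrt T)=\epsilon^2T_1^2/(8T_0)+O(\epsilon^4)$, Theorem \ref{thm:bounds} gives the lower bound and settles $n=1$. Let $n\ge2$, $k_B=1$, $b=e_1$ and $\lambda=(\overline{\sqrt T})^2$, and take a cycle of nonnegative value. Put $S=\Sigma_{22}$, $g=S^{-1}\Sigma_{21}$, $\vartheta=\Sigma_{11}-g^\top Sg$, and
\[
a=\begin{bmatrix}1\\-g\end{bmatrix},\qquad M=\begin{bmatrix}g^\top\\I\end{bmatrix},\qquad N=\begin{bmatrix}0\\I\end{bmatrix},\qquad \alpha=a^\top Rb,\qquad h=\tfrac12\log\det(S/T_0).
\]
Then $\Sigma=\vartheta bb^\top+MSM^\top$, $\Sigma^{-1}=aa^\top/\vartheta+NS^{-1}N^\top$ and $\tr N^\top RM=\tr R-\alpha$. The $(2,2)$ block of \eqref{eq:Sigma} gives
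\begin{equation}\label{eq:hdot}
\dot h=\tfrac12\tr D_{22}S^{-1}-\tr R+\alpha .
\end{equation}
Combining this with \eqref{eq:secondlaw}, $\Sigma^{-1}\prec P^{-1}$ and $D\succ2TR$, we obtain $\overline{Ta^\top Ra/\vartheta-\alpha}<0$.

Next, completing a square gives $\tr M^\top RMS+T^2\tr R_{22}S^{-1}\ge2T\tr N^\top RM$. With \eqref{eq:hdot}, this yields $\tr R(TI-\Sigma)\le T\alpha-\kappa\vartheta+T\dot h$. Average, add $\lambda\,\overline{(\alpha-Ta^\top Ra/\vartheta)}>0$, and maximize over $\vartheta$. The value of the cycle is at most
\begin{equation}\label{eq:pronybound}
\overline{(T+\lambda)\alpha-2\sqrt{\lambda T\kappa\,a^\top Ra}}\;-\;\overline{\dot Th}.
\end{equation}

The quantity $\kappa\,a^\top Ra-\alpha^2$ is a positive definite quadratic form in $g$, and $\alpha-\kappa$ is linear in $g$. So there is a constant $\beta>0$ such that, for every angle $\phi$,
\[
\sqrt{\kappa\,a^\top Ra}\ge\sqrt{\alpha^2+\beta^2(\alpha-\kappa)^2}\ge\alpha\cos\phi+\beta(\alpha-\kappa)\sin\phi .
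\]
Choose $\phi(t)=O(\epsilon^2)$ with $\cos\phi+\beta\sin\phi=(T+\lambda)/(2\sqrt{\lambda T})$. The terms in $\alpha$ cancel, and the first average in \eqref{eq:pronybound} is at most
\[
\kappa\,\overline{\big(T+\lambda-2\sqrt{\lambda T}\cos\phi\big)}=\kappa\Var(\sqrt T)+O(\epsilon^4).
\]

It remains to bound $\overline{\dot Th}$. The value is nonnegative and $\overline{T\tr R\Sigma^{-1}}<\tr R$, so
\[
\overline{\tr R\big(\Sigma+\lambda T\Sigma^{-1}-2\sqrt{\lambda T}I\big)}\le(\tr R)\Var(\sqrt T)=O(\epsilon^2).
\]
Now $R\succ0$, and $s+s^{-1}-2\ge(\log s)^2$ for $s>0$. Hence the logarithms of the eigenvalues of $\Sigma/\sqrt{\lambda T}$ have mean square $O(\epsilon^2)$. By interlacing, the same is true for $S/\sqrt{\lambda T}$. Thus $\overline{|h|}=O(\epsilon)$ and $\overline{\dot Th}=O(\epsilon^2\omega)$.
\end{proof}

\section{Concluding remarks}\label{sec:end}

For the baths considered here, and with unrestricted actuation, the power of a Brownian engine is limited by the relaxation of the bath, and not by the mass of the particle or the strength of its coupling. The protocols that approach the limit act faster than the memory of the bath, and we make no claim that they are practical. The upper bound, on the other hand, holds for every admissible potential, and it cannot be improved without a constraint on the actuation.

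Several questions remain. Problem \eqref{eq:V} is not convex as written, and we have solved it explicitly only in the cases of Section \ref{sec:closed}. We do not know whether harmonic traps suffice for every kernel, or whether the potential can always be given the period of the bath itself. Finally, our construction does not apply when part of the friction is instantaneous, since fast displacements are then costly. Settling that case would connect Theorem \ref{thm:main} with the white-noise formula \eqref{eq:white}.

\begin{thebibliography}{99}\small
\bibitem{sekimoto} K. Sekimoto, \emph{Stochastic Energetics}. Springer, 2010.
\bibitem{seifert} U. Seifert, ``Stochastic thermodynamics, fluctuation theorems and molecular machines,'' \emph{Rep. Prog. Phys.}, vol. 75, 126001, 2012.
\bibitem{source} R. Fu, O. Movilla Miangolarra, A. Taghvaei, Y. Chen, and T. T. Georgiou, ``Harvesting energy from a periodic heat bath,'' in \emph{Proc. 59th IEEE Conf. Decision and Control}, 2020, pp. 3034--3039.
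\bibitem{bauer} M. Bauer, K. Brandner, and U. Seifert, ``Optimal performance of periodically driven, stochastic heat engines under limited control,'' \emph{Phys. Rev. E}, vol. 93, 042112, 2016.
\bibitem{fu21} R. Fu, A. Taghvaei, Y. Chen, and T. T. Georgiou, ``Maximal power output of a stochastic thermodynamic engine,'' \emph{Automatica}, vol. 123, 109366, 2021.
\bibitem{fu22} R. Fu, O. Movilla Miangolarra, A. Taghvaei, Y. Chen, and T. T. Georgiou, ``Stochastic thermodynamic engines under time-varying temperature profile,'' arXiv:2207.05069.
\bibitem{movilla} O. Movilla Miangolarra, R. Fu, A. Taghvaei, Y. Chen, and T. T. Georgiou, ``Underdamped stochastic thermodynamic engines in contact with a heat bath with arbitrary temperature profile,'' arXiv:2101.05396.
\bibitem{dechant} A. Dechant, N. Kiesel, and E. Lutz, ``Underdamped stochastic heat engine at maximum efficiency,'' \emph{Europhys. Lett.}, vol. 119, 50003, 2017.
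\bibitem{gomez} J. R. Gomez-Solano, ``Work extraction and performance of colloidal heat engines in viscoelastic baths,'' arXiv:2012.10607.
\bibitem{abiuso} P. Abiuso and V. Giovannetti, ``Non-Markov enhancement of maximum power for quantum thermal machines,'' arXiv:1902.07356.
\bibitem{ptaszynski} K. Ptaszy\'nski, ``Non-Markovian thermal operations boosting the performance of quantum heat engines,'' arXiv:2203.14671.
\bibitem{shim} H. Shim and J. Yeo, ``Role of system-bath interaction in non-Markovian quantum Brownian Otto cycles,'' arXiv:2606.01750.
\bibitem{cangemi} L. M. Cangemi, C. Bhadra, and A. Levy, ``Quantum engines and refrigerators,'' arXiv:2302.00726.
\bibitem{luo} T. Luo and Y. Zhang, ``Optimal transition in underdamped systems with memory,'' arXiv:2605.30897.
\bibitem{cover} T. M. Cover and S. Pombra, ``Gaussian feedback capacity,'' \emph{IEEE Trans. Inf. Theory}, vol. 35, pp. 37--43, 1989.
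\bibitem{bennett} C. H. Bennett, ``The thermodynamics of computation---a review,'' \emph{Int. J. Theor. Phys.}, vol. 21, pp. 905--940, 1982.
\bibitem{kim} K. H. Kim and H. Qian, ``Entropy production of Brownian macromolecules with inertia,'' \emph{Phys. Rev. Lett.}, vol. 93, 120602, 2004.
\bibitem{sandberg} H. Sandberg, J.-C. Delvenne, N. J. Newton, and S. K. Mitter, ``Maximum work extraction and implementation costs for non-equilibrium Maxwell's demons,'' arXiv:1402.1010.
\bibitem{horowitz} J. M. Horowitz and H. Sandberg, ``Second-law-like inequalities with information and their interpretations,'' \emph{New J. Phys.}, vol. 16, 125007, 2014.
\bibitem{gahinet} P. Gahinet and P. Apkarian, ``A linear matrix inequality approach to $H_\infty$ control,'' \emph{Int. J. Robust Nonlinear Control}, vol. 4, pp. 421--448, 1994.
\bibitem{chen} Y. Chen, T. T. Georgiou, and M. Pavon, ``Optimal steering of a linear stochastic system to a final probability distribution, Part II,'' \emph{IEEE Trans. Automat. Control}, vol. 61, pp. 1170--1180, 2016.
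\bibitem{moore} C. Moore, ``Unpredictability and undecidability in dynamical systems,'' \emph{Phys. Rev. Lett.}, vol. 64, pp. 2354--2357, 1990.
\bibitem{turaev} D. Turaev, ``Polynomial approximations of symplectic dynamics and richness of chaos in non-hyperbolic area-preserving maps,'' \emph{Nonlinearity}, vol. 16, pp. 123--135, 2003.
\bibitem{arenz} C. Arenz, D. I. Bondar, D. Burgarth, C. Cormick, and H. Rabitz, ``Amplification of quadratic Hamiltonians,'' \emph{Quantum}, vol. 4, 271, 2020.
\bibitem{ceriotti} M. Ceriotti, G. Bussi, and M. Parrinello, ``Colored-noise thermostats \`a la carte,'' \emph{J. Chem. Theory Comput.}, vol. 6, pp. 1170--1180, 2010.
\bibitem{halmos} P. R. Halmos, \emph{Lectures on Ergodic Theory}. Mathematical Society of Japan, 1956.
\bibitem{hairer} M. Hairer and J. C. Mattingly, ``Yet another look at Harris' ergodic theorem for Markov chains,'' in \emph{Seminar on Stochastic Analysis, Random Fields and Applications VI}. Birkh\"auser, 2011, pp. 109--117.
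\bibitem{mori} H. Mori, ``A continued-fraction representation of the time-correlation functions,'' \emph{Prog. Theor. Phys.}, vol. 34, pp. 399--416, 1965.
\end{thebibliography}

\end{document}
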